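# Gaussian Process Optimization with Few Sketches: The Worst-Case Price in Rank and Variance Error

Claude

*Autonomous unpublished manuscript*

## In a nutshell

BKB [1] keeps every posterior variance of a Gaussian process (GP) within a constant factor using a low-rank sketch, but it rebuilds the sketch after every pull. Its batched successor [2] still rebuilds it $\widetilde O(d_{\rm eff})$ times. We ask how much of this adaptivity can be removed, and at what cost.

Take $A$ arms, an arbitrary sequence of pulls of effective dimension at most $d$, and a method that uses $B$ sketches of rank $m$. We prove that the optimal worst-case multiplicative error in the variances is

$$\exp\Theta\big(\sqrt\rho+\rho\big),\qquad \rho=\frac{d\log A}{Bm},$$

for large $A$, whenever $B\le\min\{d,\log A\}$ and $10d\le m\le A^{1/5}$. The lower bound allows arbitrary data-dependent features and an arbitrary nonnegative diagonal correction. It is matched by sketches drawn before the first pull.

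The same construction shows that Magen's dimension bound for preserving distances to affine hulls is optimal, for small error and polynomially many points. We make no claim about running time, and our lower bound concerns variances rather than regret.

## 1. Gaussian process optimization

**Arms and designs.** The arm set $\mathcal A$ has $A$ elements. The kernel is $\mathrm k(x,x')=\langle\phi(x),\phi(x')\rangle$, with $\mathrm k(x,x)\le1$. We work in the finite-dimensional span of the features and set the regularization to $\lambda=1$.

A *design* is a sequence of pulls $X=(x_1,\dots,x_t)$, possibly empty and possibly with repetitions. Let $\Phi$ have rows $\phi(x_i)^\top$, and put $K=\Phi\Phi^\top$ and $\Sigma=\Phi^\top\Phi$. GP-UCB [3] explores according to the posterior variance

$$\sigma_X^2(x)=\phi(x)^\top(I+\Sigma)^{-1}\phi(x)=\min_{w\in\mathbb R^t}\ \|\phi(x)-\Phi^\top w\|^2+\|w\|^2. \tag{1}$$

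**Complexity.** The effective dimension is

$$d_{\rm eff}(X)=\sum_{i\le t}\sigma_X^2(x_i)=\operatorname{Tr}\,\Sigma(I+\Sigma)^{-1}.$$

It is nondecreasing along a sequence, at most the number of distinct arms pulled, and additive over orthogonal groups of arms. The information gain $\gamma_T$ is the maximum of $\log\det(I+K)$ over designs of length $T$.

## 2. Sparse GPs and resketching

A *sketch of rank $m$* is any pair of maps $z:\mathcal A\to\mathbb R^m$ and $c:\mathcal A\to[0,\infty)$. It reports

$$\widetilde\sigma_X^2(x)=z(x)^\top V_X^{-1}z(x)+c(x),\qquad V_X=I+\sum_{i\le t}z(x_i)z(x_i)^\top. \tag{2}$$

Subset of regressors and Fourier features have $c=0$. The deterministic training conditional (DTC) used by BKB has Nyström features $z$ and $c(x)=\mathrm k(x,x)-\|z(x)\|^2$. A sketch is *$\alpha$-accurate* on $X$ if $\sigma_X^2/\alpha\le\widetilde\sigma_X^2\le\alpha\sigma_X^2$ at every arm.

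A *$(B,m)$-sketcher* knows the kernel and starts with a sketch of rank $m$. After seeing a pull it may replace this sketch, at most $B-1$ times in total. Its *distortion at level $d$* is the least $\alpha$ such that, along every sequence, its current sketch is $\alpha$-accurate whenever the current design has $d_{\rm eff}\le d$.

**Earlier work.** BKB and BBKB [1, 2] obtain constant distortion by resampling inducing points. Quadrature Fourier features [4] use one sketch, but require stationarity and a rank exponential in the input dimension. Too few random Fourier features cause variance starvation [5]. Oblivious sketching guarantees such as [6] treat a design independent of the sketch, whereas an optimizer consults its sketch to choose the design.

The closest lower bound is that of Larsen and Nelson [7] (see also [8]): preserving pairwise distances among $n$ points can require dimension $\Omega(\varepsilon^{-2}\log n)$. We adapt their encoding argument. The additional factor $d/B$ comes from using whole designs as queries, after an identity that turns two variances into one squared linear measurement.

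**Problem:** which triples $(B,m,\alpha)$ are achievable for every kernel?

## 3. Switching between prior samples

Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. Take $z=G\phi$ and $c=0$. The coordinates of $z$ are then rescaled sample paths of the prior, and (2) is the posterior variance of a GP of rank at most $m$.

Call $G$ *$\alpha$-faithful* on $X$ if, for every arm $x$ and every $w$, the vector $u=\phi(x)-\Phi^\top w$ satisfies

$$\alpha^{-1}(\|u\|^2+\|w\|^2)\le\|Gu\|^2+\|w\|^2\le\alpha(\|u\|^2+\|w\|^2).$$

By (1), faithfulness implies accuracy. It also passes to prefixes of $X$, by setting coordinates of $w$ to zero.

> **Prior switching.** Draw independent $G_1,\dots,G_B$ and set $j\leftarrow1$.
> **for** $t=0,1,\dots$ **do**
> &emsp;**while** $G_j$ is not $\alpha$-faithful on $X_t$, set $j\leftarrow j+1$;
> &emsp;report (2) with $z=G_j\phi$ and $c=0$, and receive $x_{t+1}$.

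Switching between independent sketches comes from robust streaming [9]. That most of several independent sketches are accurate on each vector is used in [10]. Here one sketch must be accurate for an entire history, of any length.

## 4. Main result: with few sketches, the product $Bm$ governs the error

**Theorem.** There are absolute constants $c_1,c_2,A_0>0$ with the following property. Let $A\ge A_0$, let $d,B,m$ be positive integers, and put $\rho=d\log A/(Bm)$.

**(a)** Suppose $B\le d$ and $d,m\le A^{1/5}$. There is a kernel on $A$ arms on which every $(B,m)$-sketcher has distortion at least $\exp(c_1(\sqrt\rho+\rho))$ at level $d$.

**(b)** Suppose $B\le\min\{d,\log A\}$ and $m\ge10d$. Fix any kernel and put $\alpha=\exp(c_2(\sqrt\rho+\rho))$. With probability at least $1-4A^{-d}$, for every design with $d_{\rm eff}\le d$, one of $G_1,\dots,G_B$ is $\alpha$-faithful on it. On this event, prior switching is a $(B,m)$-sketcher with distortion at most $\alpha$ at level $d$.

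The table takes $\varepsilon\le1$. Its last row assumes that $d$ and $\varepsilon^{-2}d\log A/B$ are at most $A^{1/5}$.

| Method | Sketches | Rank | Distortion |
|---|---|---|---|
| BKB [1] | $T$ | $O(\varepsilon^{-2}d\log(T/\delta))$ | $1+\varepsilon$ |
| BBKB [2] | $\widetilde O(d)$ | $\widetilde O(d)$ | constant |
| Prior switching | $B\le\min\{d,\log A\}$ | $O(\varepsilon^{-2}d\log A/B)$ | $1+\varepsilon$ |
| Any sketcher, worst kernel | $B\le d$ | $\Omega(\varepsilon^{-2}d\log A/B)$ | $1+\varepsilon$ |

- **Fitting features to the data gains only constants** in worst-case rank, in the range where both bounds apply.
- **Logarithmically many sketches.** If $\log A\le d\le A^{1/6}$, then $\Theta(\log A)$ sketches are necessary and sufficient for rank $O(d)$ and distortion 2, with no limit on the horizon.
- **Small budgets fail quickly.** For $\rho\ge1$ in the common range, the optimal distortion is $A^{\Theta(d/(Bm))}$.
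- **Dictionaries of arms cannot attain (b).** Take the identity kernel, $m<A$, and repeatedly pull an arm outside the dictionary. Its DTC variance stays at 1 while its true variance tends to 0. Any finite distortion therefore forces $d$ replacements.
- **Scope.** Like BKB's variance guarantee, our requirement places no condition on the rule that picks arms. The hard sequences are adversarial, and we do not claim that UCB produces them. They depend only on the sketch currently held, so they also defeat randomized sketchers whose current sketch is visible.

## 5. No sketcher does better

We first build a block that defeats one sketch, and then use $B$ orthogonal copies.

We use the standard volume bound. In a normed space of dimension at most $m$, a ball of radius $a$ has a $\nu$-net of size at most $(1+2a/\nu)^m$. It can therefore be partitioned into at most $(1+4a/D)^m$ cells of diameter at most $D$.

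**Lemma 1 (hard block).** Let $b$ be an integer larger than an absolute constant. Let $s,r,m$ be positive integers with $r\le15b$ and $m\le r\log b/40$. Assume one of the following:

- *fine case:* $r\ge2s$ and $\alpha^2=1+\theta/400$, where $\theta=\sqrt{s/r}$;
- *coarse case:* $r=s$ and $\log\alpha=s\log b/(56m)$.

Then there is a kernel on at most $2b^3$ arms, divided into *probes* and *targets*, and a family $\mathcal D$ of designs on the probes, each with $d_{\rm eff}\le s$, with the following property. No sketch of rank $m$ with $\|z(p)\|\le b^2\sqrt\alpha$ at all probes is $\alpha$-accurate at all targets on all of $\mathcal D$.

Note that $\log\alpha\ge\theta/1000$ in the fine case and $\alpha\ge2$ in the coarse case.

**Proof.** Take orthonormal vectors $e_0$ and $e_{i,l}$, for $(i,l)\in[r]\times[b]$. There is one candidate target $q_\omega$ for each word $\omega\in[b]^r$. We identify $\omega$ with the set $\{(i,\omega_i):i\in[r]\}$. In both cases $\mathcal D$ contains the empty design.

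Fix arbitrary sketch features for the probes. Call $\omega$ *representable* if some $z_\omega\in\mathbb R^m$ and $c_\omega\ge0$ make (2) $\alpha^2$-accurate at $q_\omega$ on all of $\mathcal D$. Steps 1 and 2 define the kernel and prove, for every choice of probe features:

$(\ast)$ The representable words split into at most $b^{r/8}$ cells, and two words in one cell differ in fewer than $r/2$ positions.

*Step 1: the fine case.* The probes are $p_0$ and the $p_{i,l}$, with

$$\phi(p_0)=e_0,\qquad \phi(p_{i,l})=\frac{e_{i,l}+s^{-1/2}e_0}{\sqrt2},\qquad \phi(q_\omega)=\frac{e_0+r^{-1/2}\sum_ie_{i,\omega_i}}{\sqrt2}.$$

For each $s$-subset $S\subset[r]\times[b]$, the family $\mathcal D$ contains two designs. The design $X_S$ pulls each probe indexed by $S$ once, and $X_S^+$ also pulls $p_0$ once. A pulled arm has variance at most $1/2$, so both have $d_{\rm eff}\le(s+1)/2\le s$.

For $X_S$ we have $K\mathbf 1=\mathbf 1$ and $\Phi e_0=\mathbf 1/\sqrt{2s}$. Hence

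$$(I+\Sigma)^{-1}e_0=e_0-\Phi^\top(I+K)^{-1}\Phi e_0=\frac34e_0-\frac1{4\sqrt s}\sum_{(i,l)\in S}e_{i,l}.$$

The Sherman–Morrison formula gives

$$\sigma^2_{X_S}(q_\omega)-\sigma^2_{X_S^+}(q_\omega)=g_S(\omega)^2,\qquad g_S(\omega)=\frac{3-\theta|S\cap\omega|/s}{\sqrt{56}}\in[0.26,\,0.41].$$

Apply the same formula to (2). The correction $c_\omega$ cancels, leaving

$$\widetilde\sigma^2_{X_S}(q_\omega)-\widetilde\sigma^2_{X_S^+}(q_\omega)=\langle\ell_S,z_\omega\rangle^2,\qquad \ell_S=\frac{V_{X_S}^{-1}z(p_0)}{\big(1+z(p_0)^\top V_{X_S}^{-1}z(p_0)\big)^{1/2}}.$$

The vector $\ell_S$ depends only on the probe features. For representable $\omega$, put $v_\omega(S)=\langle\ell_S,z_\omega\rangle$. Each of the two variances has additive error at most $\theta/400$, so $|v_\omega(S)^2-g_S(\omega)^2|\le\theta/200$. Since $g_S\ge1/4$,

$$\big|\,|v_\omega(S)|-g_S(\omega)\big|\le\theta/50. \tag{3}$$

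The vectors $v_\omega$ lie in a space of dimension at most $m$, which we equip with the maximum norm over $S$. Their entries have absolute value in $[0.2,0.5]$.

Partition them into at most $7^m$ cells of diameter at most $1/3$. Within a cell all sign patterns agree. By (3), each cell therefore has diameter at most $\theta/\sqrt{56}+\theta/25\le\theta/5$. Partition each one again, into at most $13^m$ cells of diameter at most $\theta/15$. For $\omega,\omega'$ in one final cell and every $S$,

$$|g_S(\omega)-g_S(\omega')|\le\theta/15+\theta/25<\theta/\sqrt{56}.$$

If the words differed in at least $s$ positions, a set $S\subseteq\omega\setminus\omega'$ would give a difference of exactly $\theta/\sqrt{56}$. So they differ in fewer than $s\le r/2$ positions. Finally $91^m\le b^{r/8}$, which proves $(\ast)$.

*Step 2: the coarse case.* Take $\phi(p_{i,l})=e_{i,l}$ and $\phi(q_\omega)=s^{-1/2}\sum_ie_{i,\omega_i}$. For each word $\omega$, the family $\mathcal D$ contains the design $X_\omega$ that pulls each $p_{i,\omega_i}$ exactly $\lceil16\alpha^4\rceil$ times. It uses $s$ distinct arms.

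We have $\sigma^2_{X_\omega}(q_\omega)\le1/(16\alpha^4)$. Also, $\sigma^2_{X_{\omega'}}(q_\omega)$ is at least the fraction of positions where $\omega$ and $\omega'$ differ. For representable $\omega$, the empty design and $X_\omega$ give

$$\|z_\omega\|\le\alpha,\qquad z_\omega^\top V_{X_\omega}^{-1}z_\omega+c_\omega\le\frac1{16\alpha^2}.$$

Partition the $z_\omega$ into cells of Euclidean diameter at most $1/(4\alpha)$. This takes at most $(1+16\alpha^2)^m\le\alpha^{7m}=b^{r/8}$ cells. Since $V_{X_{\omega'}}^{-1}\preceq I$, two words in one cell satisfy

$$\widetilde\sigma^2_{X_{\omega'}}(q_\omega)\le\Big(\frac1{4\alpha}+\frac1{4\alpha}\Big)^2+\frac1{16\alpha^2}=\frac5{16\alpha^2}.$$

Thus $\sigma^2_{X_{\omega'}}(q_\omega)\le5/16<1/2$, which proves $(\ast)$.

*Step 3: keeping few targets.* A cell contains at most $2^rb^{r/2}$ words. For $b\ge2^8$, property $(\ast)$ shows that at most a fraction $b^{-r/4}$ of all words is representable.

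Let $t$ be the largest length in $\mathcal D$, and put $\nu=(\sqrt\alpha-1)/\sqrt t$. Moving each probe feature by at most $\nu$ changes $\|h\|_{V_X}$ by at most $\nu\sqrt t\,\|h\|$, for every vector $h$. Since $V_X\succeq I$ before and after the move, the variance reported at a target changes by a factor of at most $\alpha$.

Round each probe feature to a $\nu$-net of the ball of radius $b^2\sqrt\alpha$. There are at most $2rb$ probes, so the logarithm of the number of rounded configurations is at most $2rb\,mL$, where $L=\log(1+2b^2\sqrt\alpha/\nu)$.

In the fine case $t\le2s$ and $\sqrt\alpha-1\ge\theta/2000$, so $L=O(\log b)$. In the coarse case $t\le17s\alpha^4$, so $L=O(\log b+\log\alpha)$. Either way $mL=O(r\log^2b)$. As $r\le15b$, there are at most $\exp O(rb^2\log^2b)$ configurations.

Draw $b^3$ independent uniform words. The probability that some rounded configuration makes all of them representable is at most

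$$\exp\Big(O(rb^2\log^2b)-\tfrac14rb^3\log b\Big)<1.$$

Fix a draw for which this does not happen, and keep only those targets. Rounding the probes of an $\alpha$-accurate sketch with the stated norm bound would make every kept word representable. So no such sketch exists. ∎

**Proof of part (a).** Put $b=\lfloor A^{1/5}\rfloor$, $s=\lfloor d/B\rfloor$ and $\rho'=s\log b/m$. Then $\rho/12\le\rho'\le\rho$.

- If $\rho'\ge40$, use the coarse case. It gives $\log\alpha=\rho'/56$.
- If $\rho'<40$, use the fine case with $r=\lceil80m/\log b\rceil$. Here $2s\le r\le\min\{15b,\,160s/\rho'\}$, so $\log\alpha\ge\sqrt{\rho'/160}/1000$.

In both cases $\log\alpha\ge c_1(\sqrt\rho+\rho)$. Accuracy on the empty design forces $\|z(p)\|\le\sqrt\alpha$. Hence every sketch of rank $m$ fails to be $\alpha$-accurate on some design of $\mathcal D$.

Take $B$ orthogonal copies of the block. They use at most $2Bb^3\le A$ arms, and we pad with duplicates. We visit the copies in order.

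On reaching a new copy, let $X_0$ be the history and $(z,c)$ the current sketch. The history has not changed the true variances in this copy. If the sketch is kept and a design $X$ is appended, it reports exactly what the sketch $(V_{X_0}^{-1/2}z,\,c)$ reports on $X$ alone. Append a design of $\mathcal D$ on which the latter fails.

The sketcher must now replace its sketch or fail to be $\alpha$-accurate. The whole sequence has $d_{\rm eff}\le Bs\le d$, and only $B-1$ replacements are available for $B$ copies. ∎

**Long horizons.** Divide all features by $\sqrt N$ and repeat every pull $N$ times. The argument is unchanged. In the fine case the hard sequence has at most $T=2dN$ pulls, and $\log\det(I+K)\le\operatorname{Tr}K$ gives $\gamma_T\le2d$. So for $\rho<40$ the lower bound persists at arbitrarily long horizons, even with a bound on the maximum information gain.

## 6. One of the $B$ sketches survives

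There are infinitely many designs, so a direct union bound is unavailable. We reduce all of them to spans of sets of arms. For $U\subseteq\mathcal A$, let $H_U$ be the span of its features and $P_U$ the orthogonal projection onto $H_U$. We write $U+x$ for $U\cup\{x\}$.

**Lemma 2 (the ridge penalty bounds a sampling variance).** Every design $X$ has a random set of arms $S$, with $\mathbb E|S|=d_{\rm eff}(X)$, such that the following holds. For each $u=\phi(x)-\Phi^\top w$ there are vectors $u_S\in H_{S+x}$ with

$$\mathbb E\,u_S=u,\qquad \mathbb E\|u_S-u\|^2\le\|w\|^2.$$

**Proof.** Choose a subset $S$ of the pulls with probability $\det K_S/\det(I+K)$. We recall the known expected-projection identity for this determinantal law (see [11]).

For any vector $h$, the Gram determinant of $h$ and the features in $S$ is $\det K_S\,\|(I-P_S)h\|^2$. Summing over $S$ gives

$$\det\begin{pmatrix}I+K&\Phi h\\ h^\top\Phi^\top&\|h\|^2\end{pmatrix}=\det(I+K)\;h^\top(I+\Sigma)^{-1}h.$$

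Hence $\mathbb EP_S=\Sigma(I+\Sigma)^{-1}$. The selected features are almost surely linearly independent, so taking traces gives $\mathbb E|S|=d_{\rm eff}(X)$.

Now let $\Phi h$ be the projection of $w$ onto the range of $\Phi$, and put $v_S=P_S(I+\Sigma)h$. Then $\mathbb Ev_S=\Sigma h=\Phi^\top w$, and

$$\mathbb E\|v_S\|^2=h^\top(\Sigma^2+\Sigma)h\le\|\Phi^\top w\|^2+\|w\|^2.$$

Take $u_S=\phi(x)-v_S$. ∎

Fix a matrix $G$. Let $\Delta(U)$ be the least number such that $\big|\|Gv\|-\|v\|\big|\le\Delta(U)\|v\|$ for all arms $x$ and all $v\in H_{U+x}$. Call $U$ *$\tau$-stable* if $\|Gv\|\ge\tau\|v\|$ for all these $v$. With $S,S'$ independent copies of the set in Lemma 2, put $\bar\Delta^2=\mathbb E\,\Delta(S\cup S')^2$.

**Lemma 3 (from spans to posteriors).** Every $u=\phi(x)-\Phi^\top w$ satisfies

$$\big|\|Gu\|^2-\|u\|^2\big|\le(4\bar\Delta+\bar\Delta^2)(\|u\|^2+\|w\|^2). \tag{4}$$

If $0<\tau\le1$ and $S$ is $\tau$-stable with probability at least $1/4$, then also

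$$\|u\|^2+\|w\|^2\le120\,\tau^{-2}(1+\bar\Delta)^2(\|Gu\|^2+\|w\|^2). \tag{5}$$

**Proof.** Write $\Delta=\Delta(S\cup S')$. For unit vectors $v\in H_{S+x}$ and $v'\in H_{S'+x}$, we claim that

$$|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le4\Delta+\Delta(S)\Delta(S').$$

If $\Delta\le1$, the form $G^\top G-I$ has norm at most $3\Delta$ on $H_{(S\cup S')+x}$. If $\Delta>1$, bound the left side by $1+(1+\Delta(S))(1+\Delta(S'))$ and use $\Delta(S),\Delta(S')\le\Delta$. This proves the claim.

By independence, the right side of the claim has $L^2$ norm at most $4\bar\Delta+\bar\Delta^2$. Moreover,

$$\|Gu\|^2-\|u\|^2=\mathbb E\big[\langle Gu_S,Gu_{S'}\rangle-\langle u_S,u_{S'}\rangle\big].$$

Cauchy–Schwarz and $\mathbb E\|u_S\|^2\le\|u\|^2+\|w\|^2$ give (4).

For (5), Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\|G(u_S-u)\|\le\mathbb E\|G(u_S-u_{S'})\|\le\sqrt2\,(1+\bar\Delta)\|w\|.$$

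When $S$ is stable,

$$\|u\|\le\tau^{-1}\big(\|Gu\|+\|G(u_S-u)\|\big)+\|u_S-u\|.$$

Integrating over this event yields $\|u\|\le4\tau^{-1}(1+\bar\Delta)\big(\|Gu\|+(1+\sqrt2)\|w\|\big)$. Squaring and adding $\|w\|^2$ gives (5). ∎

**Proof of part (b).** We use two facts about our Gaussian matrix $G$ on a fixed subspace of dimension at most $\ell$. The extrema below run over unit vectors $v$ of that subspace.

- For $y\ge0$: $\ \mathbb P\big(\sqrt m\,\max_v|\|Gv\|-1|>\sqrt\ell+y\big)\le2e^{-y^2/2}$ [12, Theorem II.13].
- For $2\le\ell\le m/2$ and $2e\tau\le1$: $\ \mathbb P(\min_v\|Gv\|<\tau)\le(2e\tau)^{m/2}$. This follows from the Chen–Dongarra bound [13, Proposition A.3].

The assumption on $B$ gives $\max\{d,\log A\}\le d\log A/B=m\rho$.

*The average error is small.* Fix $U$, and let $\Delta_j$ refer to $G_j$. Apply the first fact with a union bound over $x$. It shows that $m\Delta_j(U)^2$ is stochastically dominated by

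$$2(|U|+1)+4\log(2A)+4E_j,$$

where the $E_j$ are independent standard exponentials. Since $\mathbb Ee^{E_j/2}=2$,

$$\mathbb P\Big(\sum_jE_j>2B+2(|U|+d)\log A\Big)\le A^{-|U|-d}.$$

Also $\sum_UA^{-|U|}\le e$. So, outside an event of probability $eA^{-d}$, every $U$ satisfies

$$\frac mB\sum_j\Delta_j(U)^2\le2(|U|+1)+4\log(2A)+8+\frac{8(|U|+d)\log A}B. \tag{6}$$

*Most sketches are stable.* Put $\tau=e^{-90\rho}/(2e)$ and fix $U$ with $|U|\le4d$. Apply the second fact with $\ell=4d+1\le m/2$. The set $U$ is unstable for a given $G_j$ with probability at most $A^{1-45d/B}\le A^{-44d/B}$.

It is therefore unstable for at least $B/4$ indices with probability at most $2^BA^{-11d}\le A^{-10d}$. There are at most $A^{8d}$ such sets. Outside an event of probability $A^{-2d}$, each of them is stable for at least three quarters of the indices.

*Choosing an index.* Assume both conclusions, which together fail with probability at most $4A^{-d}$. Take any design with $d_{\rm eff}\le d$. Since $\mathbb E|S\cup S'|\le2d$, inequality (6) gives $B^{-1}\sum_j\bar\Delta_j^2\le46\rho$. So fewer than a third of the indices have $\bar\Delta_j^2>150\rho$.

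Let $\pi_j$ be the probability that $S$ is unstable for $G_j$. The average of the $\pi_j$ is at most $\mathbb P(|S|>4d)+1/4\le1/2$. So at most two thirds of the indices have $\pi_j>3/4$. Some index $j$ therefore has both $\bar\Delta_j^2\le150\rho$ and $\pi_j\le3/4$.

If $\rho$ is below a small absolute constant, (4) makes $G_j$ faithful with $\log\alpha=O(\sqrt\rho)$. Otherwise (4) and (5) make it faithful with $\log\alpha=O(1+\rho)=O(\rho)$.

Finally, a matrix faithful on $X_t$ is faithful on all its prefixes. The counter of prior switching cannot have passed its index by time $t$. ∎

## 7. Not only variances

### The matching sketches give valid confidence intervals

Suppose the feedback is $y_t=f(x_t)+\eta_t$, with RKHS norm $\|f\|\le F$ and conditionally $\xi$-sub-Gaussian noise. For the current sketch, let $Z$ have rows $z(x_i)^\top$. Define

$$\widetilde\mu_t(x)=z(x)^\top V_{X_t}^{-1}Z^\top y,\qquad \widetilde\beta_t=\sqrt\alpha F+\xi\sqrt{\log\det V_{X_t}+2\log(B/\delta)}.$$

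**Corollary 1.** Condition on the event in part (b). Run prior switching and always pull a maximizer of $\widetilde\mu_t+\widetilde\beta_t\widetilde\sigma_t$. With probability at least $1-\delta$, for every $T$ with $d_{\rm eff}(X_T)\le d$,

$$\sum_{t\le T}\big(\max f-f(x_t)\big)\le2\alpha\Big(F+\xi\sqrt{L_T+2\log(B/\delta)}\Big)\sqrt{2TL_T},$$

where $L_T=\log\det(I+K_T)$.

**Proof.** Let $w=ZV_{X_t}^{-1}z(x)$, the minimizer in the sketched version of (1). Then

$$\widetilde\mu_t(x)-f(x)=w^\top\eta-\langle f,\phi(x)-\Phi^\top w\rangle.$$

Faithfulness bounds the second term by $\sqrt\alpha F\widetilde\sigma_t(x)$. The first is at most $\widetilde\sigma_t(x)\|Z^\top\eta\|_{V_{X_t}^{-1}}$ in absolute value.

Apply [14, Theorem 1] to each of the $B$ fixed feature maps. With probability at least $1-\delta$, it gives $\|Z^\top\eta\|^2_{V_{X_t}^{-1}}\le\xi^2(\log\det V_{X_t}+2\log(B/\delta))$ for all maps and times. The intervals are thus valid, and step $t$ has regret at most $2\widetilde\beta_{t-1}\sqrt\alpha\,\sigma_{t-1}(x_t)$.

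The current sketch is accurate on every prefix, so

$$\log\det V_{X_t}\le\sum_{i\le t}\log\big(1+\alpha\sigma_{i-1}^2(x_i)\big)\le\alpha L_t.$$

Conclude with Cauchy–Schwarz and $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2L_T$. ∎

### Distances to affine hulls cannot be compressed further

Magen [15] showed that $O(s\varepsilon^{-2}\log n)$ dimensions suffice to preserve, within a factor $1+\varepsilon$, the distance from each of $n$ points to the affine hull of any $O(s)$ others. Lemma 1 gives a matching lower bound, which extends [7] from points to affine hulls.

**Corollary 2.** Let $\varepsilon>0$ be below a small absolute constant, let $s\ge1$, and let $n\ge(s/\varepsilon^2)^4$. There is a Euclidean set of at most $n$ points with the following property. Suppose a map $\Psi$ into $\mathbb R^m$, linear or not, preserves within a factor $1+\varepsilon$ the distance from each point to the affine hull of any set of at most $s+2$ others. Then $m=\Omega(s\varepsilon^{-2}\log n)$.

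**Proof.** Put $b=\lfloor n^{1/4}\rfloor$ and $r=\lfloor s/(4000\varepsilon)^2\rfloor$, so that $2s\le r\le b$. Suppose $m\le r\log b/40$. Take the fine block of Lemma 1, which has $\alpha\ge(1+\varepsilon)^4$.

The point set consists of the origin, the target features, and the probe features, where each probe receives an additional private coordinate equal to 1. Translate so that $\Psi(0)=0$. By (1), $\sigma_X^2(q)$ is the squared distance from the target $q$ to the span of the lifted probes in $X\in\mathcal D$. It is at least $1/3$, since $\|\Sigma\|\le2$.

Define a sketch by $c=0$, $z(q)=\Psi(q)$ and $z(p)=b^2\Psi(p)/3$. Then $\|z(p)\|\le b^2$, and

$$\widetilde\sigma_X^2(q)=\min_w\Big\|\Psi(q)-\sum_{p\in X}w_p\Psi(p)\Big\|^2+\frac{9\|w\|^2}{b^4}.$$

Each $\Psi(p)$ is at distance at least $1/2$ from the span of the other images in $X$, and $\|\Psi(q)\|\le2$. So the least-squares coefficients satisfy $|w_p|\le4$. Their penalty is at most $144(s+1)/b^4\le\varepsilon/3$.

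Hence $\widetilde\sigma_X^2(q)/\sigma_X^2(q)$ lies between $(1+\varepsilon)^{-2}$ and $(1+\varepsilon)^2+\varepsilon\le\alpha$. This contradicts Lemma 1. ∎
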